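# Trace Inequalities and Optimal Approximation for Large Doubly Stochastic Inverse Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a doubly stochastic matrix $C$ of large order $n$ must be changed to become a doubly stochastic matrix of the same order with a prescribed spectrum. Changes are measured by the mean $\ell^1$ distance between rows. We assume that the prescribed eigenvalues have mean modulus $o(1)$, and that their power sums $s_k$ stay above a positive constant and tend to 1 geometrically, uniformly in $n$. If the entries of $C$ are $O(1/n)$, the least change lies between constant multiples of $g$ and $g\log(2+1/g)$, up to $o(1)$, where $g=\sup_{k\ge2}(\operatorname{tr}C^k-s_k)_+/k$. The logarithm cannot be removed. If only $\|C\|_F^2=o(n)$, the least change tends to zero exactly when deleting a vanishing fraction of the mass of $C$ brings the trace of its $k$th power down to at most $s_k$ for every $k$. For banded and, more generally, hyperfinite matrices, the least change is given up to $o(1)$ by a minimum feedback arc set.

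**Key words.** inverse eigenvalue problem, doubly stochastic matrix, optimal approximation, Boyle–Handelman theorem, feedback arc set

**AMS subject classifications.** 15A18, 15A29, 15B51, 60J10, 65F18

## 1. Introduction.

A real square matrix is doubly stochastic when its entries are nonnegative and all its row and column sums equal 1. Such matrices describe the Markov chains that preserve the uniform distribution, and their eigenvalues govern mixing and distributed averaging. The doubly stochastic inverse eigenvalue problem (DSIEP) asks for one with given eigenvalues. We study the associated optimal approximation problem.

**DSIEP-OA.** *Given a doubly stochastic matrix $C$ of order $n$ and a self-conjugate list $\lambda=(1,\lambda_2,\dots,\lambda_n)$, find a doubly stochastic matrix with spectrum $\lambda$ that is closest to $C$.*

Yao, Bai, Zhao, and Ching [15] raised this question after observing that their Riemannian conjugate gradient method returns different solutions from different starting points. Other work on the DSIEP mainly concerns existence. Special constructions appear in [7, 9, 10, 12], and the region of single eigenvalues for $n\ge450$ is determined in [14]. Nearness problems with spectral constraints, without the doubly stochastic constraint, are treated in [4, 8]. We know of no earlier theorem that estimates the distance from a general nonnormal doubly stochastic matrix to the solution set.

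In this paper, we estimate that distance for large $n$. Let $\mathcal S(\lambda)$ be the set of doubly stochastic matrices of order $n$ with spectrum $\lambda$, and put
$$d(C,B):=\frac1n\sum_{i,j}|C_{ij}-B_{ij}|,\qquad \operatorname{dist}(C,\lambda):=\inf_{B\in\mathcal S(\lambda)}d(C,B).$$
Thus $d$ is twice the mean total variation distance between corresponding rows. Matrices and lists depend on $n$, which tends to infinity through some set of integers. Write $\lambda_1=1$ and $s_k=\sum_j\lambda_j^k$. We call the lists *admissible* if, for constants $K\ge2$ and $\rho\in(0,1)$ independent of $n$,
$$s_k\ge 1/K,\qquad |s_k-1|\le K\rho^k\quad(k\ge1),\qquad \sum_j|\lambda_j|=o(n).\tag{1.1}$$
This class contains the spectra of all doubly stochastic matrices whose entries lie between two fixed positive multiples of $1/n$. It also contains, with probability tending to 1, the spectra of random test matrices like those of [15] (Example 6.3).

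For admissible lists we prove three results.

- If the entries of $C$ are at most $K/n$ and $g=\sup_{k\ge2}(\operatorname{tr}C^k-s_k)_+/k$, then
$$2g/K\le\operatorname{dist}(C,\lambda)\le c(K,\rho)\,g\log(2+1/g)+o(1)$$
(Theorem 4.4). The logarithm is necessary (Example 6.2).
- If $\|C\|_F^2=o(n)$, then $\operatorname{dist}(C,\lambda)\to0$ if and only if there are matrices $0\le A\le C$ with $d(A,C)\to0$ and $\operatorname{tr}A^k\le s_k$ for all $k$ (Theorem 4.2).
- If $C$ is hyperfinite, for example of bounded bandwidth, then $n\operatorname{dist}(C,\lambda)$ is twice the weight of a minimum feedback arc set of $C$, up to $o(n)$. A similar formula holds in the Frobenius norm (Theorem 5.1).

In the first two cases, the only obstruction to a small change is a one-sided comparison of return probabilities. The matrices that we construct are positive, have order exactly $n$, and have spectrum exactly $\lambda$.

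The closest earlier result is the submatrix theorem of Boyle and Handelman [3]. It uses trace inequalities to embed a nonnegative matrix in a primitive matrix with prescribed nonzero spectrum, but it controls neither the order nor the stationary distribution. Our Proposition 3.4 is an approximate counterpart in which the order is prescribed, the stationary distribution is uniform, and the submatrix fills almost the whole matrix. We borrow the use of Hessenberg matrices to carry traces from Laffey [6], a pole placement formula from Ackermann [1], and the idea of regularizing a nonnormal spectrum by noise from Śniady [11]. As in [2], we study random matrices through $\det(I-tA)$.

We use the following notation. The vector of ones is $\mathbf e$, the coordinate vectors are $e_j$, and $J_n=\mathbf e\mathbf e^T/n$. The cyclic permutation matrix of order $n$ is $P_n=\sum_je_je_{j+1}^T$, with indices modulo $n$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|A|_1=\sum_{i,j}|A_{ij}|$. Matrix inequalities are entrywise. A matrix is *substochastic* if it is nonnegative and all its row and column sums are at most 1.

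Section 2 collects preliminary results, and section 3 gives the construction. Section 4 treats matrices with small entries and section 5 treats sparse matrices. Examples and concluding remarks follow in sections 6 and 7.

## 2. Preliminaries.

Substochastic matrices $A,B$ of order $n$ have spectral norm at most 1 and satisfy
$$\|A-B\|_F^2\le|A-B|_1=|A|_1+|B|_1-2|\min(A,B)|_1,\qquad \|A^L-B^L\|_F\le L\|A-B\|_F.\tag{2.1}$$
By Schur's and Hölder's inequalities, the eigenvalues of any $Y$ of order $n$ have mean modulus at most $(n^{-1/2}\|Y^L\|_F)^{1/L}$. On any disc about 0 where $\det(I-tY)$ has no zeros,
$$\log\det(I-tY)=-\sum_{k\ge1}\frac{t^k}{k}\operatorname{tr}Y^k.\tag{2.2}$$

**LEMMA 2.1.** *There are absolute constants $c_0\ge1$, $c>0$ and a function $\omega$ with $\omega(\gamma)\to0$ as $\gamma\to0$ for which the following holds. Let $f\ne0$ be a complex polynomial of degree at most one in each of $x_1,\dots,x_N$. Let the $x_i$ be independent and uniform on $[1-\gamma,1]$, where $0<\gamma<1$. Then*

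(a) *$\mathbb E\log|f|\ge\log|f_*|-N(c_0+\log(1/\gamma))$ for every coefficient $f_*$ of $f$;*

(b) *$\big|\mathbb E\log|f(x/t)|-\mathbb E\log|f(x)|\big|\le N\omega(\gamma)$ for $1\le t\le1+\gamma^2$;*

(c) *$\mathbb P(\log|f|<\mathbb E\log|f|-N^{2/3})\le\exp(-cN^{1/3})$ for large $N$.*

*Proof.* The function $\mathcal I(\zeta)=\int_0^1\log|\zeta-y|\,dy$ is continuous on $\mathbb C$ and equals $\log|\zeta|+O(1/|\zeta|)$ at infinity. Hence
$$\mathcal I(\zeta)\ge\log(1+|\zeta|)-c_0.\tag{2.3}$$
For $a,b\in\mathbb C$ with $b\ne0$, put $\zeta=(a+b)/(\gamma b)$. Then
$$\mathbb E\log|a+bx_i|=\log(\gamma|b|)+\mathcal I(\zeta)\ge\log\big(\gamma\max(|a|,|b|)\big)-c_0.$$
The lower bound also holds for $b=0$, and (a) follows by induction on $N$.

Replacing $x_i$ by $x_i/t$ changes this expectation by
$$\mathcal I\big(t\zeta-(t-1)/\gamma\big)-\mathcal I(\zeta)-\log t.$$
This tends to zero with $\gamma$, uniformly in $\zeta$ and in $t\in[1,1+\gamma^2]$. Replacing the variables one at a time gives (b).

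Finally, $\int_0^1\exp\big(\frac12\big|\log|\zeta-y|-\mathcal I(\zeta)\big|\big)dy$ is bounded in $\zeta$. The $i$th increment $\Delta_i$ of the Doob martingale of $\log|f|$ is an average, over the later variables, of centered functions $\log|a+bx_i|$. By Jensen's inequality, the conditional expectation of $\exp(|\Delta_i|/2)$ is bounded by an absolute constant. Bernstein's inequality for martingales gives (c). ∎

**LEMMA 2.2.** *Let $Y$ be a real matrix with eigenvalues $y_1,\dots,y_N$, and let $\epsilon>0$. There is a real matrix $X$ with eigenvalues $z_1,\dots,z_N$ such that $\|X-Y\|\le(N+1)\epsilon$, $|z_j-y_j|\le(N+1)\epsilon$, and*
$$|z_j-z_k|^2\ge|y_j-y_k|^2+\epsilon^2\qquad(j\ne k).$$

*Proof.* Take a real Schur form of $Y$. Number its diagonal blocks by increasing real part of their eigenvalues, and add $j\epsilon I$ to the $j$th block.

A block of order two is the sum of a scalar matrix, a skew-symmetric matrix with off-diagonal entries $\pm a$, and a symmetric matrix with eigenvalues $\pm b$. Its eigenvalues have imaginary parts $\pm\sqrt{a^2-b^2}$. Increase $|a|$ by at most $\epsilon$ so that this square root increases by $\epsilon$.

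No difference of real parts or of imaginary parts decreases in modulus. For each pair of eigenvalues, one of the two increases by at least $\epsilon$. ∎

## 3. Completion to a prescribed spectrum.

In this section, we turn a substochastic matrix with suitable traces into an exact solution of the DSIEP. We first free a small fraction of the states and regularize the characteristic polynomial. The free states are then used to lower the traces and to assign the spectrum.

### 3.1. Freeing states.

We call a sequence of substochastic matrices $A$ of order $N$, with $n/2\le N\le n$, a *core* if

- (A1) $|A|_1=N-o(n)$;
- (A2) $\|A^L\|_F^2=o(n)$ for some fixed $L$;
- (A3) for each $t\in(0,1)$, the sum $\sum_kt^k\operatorname{tr}A^k$ is bounded in $n$.

**LEMMA 3.1.** *Let $A$ be substochastic of order $n$, with $|A|_1=n-o(n)$, $\|A\|_F^2=o(n)$, and $\operatorname{tr}A^k\le K+1$ for all $k\ge1$. Fix $\kappa\in(0,1/4]$. After renumbering the states, there is a core $A'$ of order $(1-\kappa)n+o(n)$ such that*
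$$d(A,A'\oplus0)\le3\kappa+o(1),\qquad \operatorname{tr}A'^k\le\operatorname{tr}A^k+o(1)\ \text{ for each fixed }k.$$

*Proof.* Put $\epsilon=n^{-1/2}\|A\|_F$. The entries exceeding $\epsilon$ have sum at most $\epsilon n$, so we may assume that they have been deleted. Then all positive powers of $A$ have entries at most $\epsilon$.

Keep each state independently with probability $1-\kappa$, and let $S$ be the set of kept states. Let $\xi_i=1/(1-\kappa)$ on $S$ and $\xi_i=0$ elsewhere. These variables have mean 1 and variance at most 1. With $\Xi=\operatorname{diag}(\xi)$ and $G(t)=\sum_{k\ge1}t^kA^k$, we have
$$\phi(t):=\frac{\det(I-t\Xi A)}{\det(I-tA)}=\sum_{T}\det G(t)_T\prod_{i\in T}(1-\xi_i),\qquad|t|<1,$$
where $G(t)_T$ is the principal submatrix indexed by $T$.

Fix $|t|=r<1$. The rows of $G(t)$ have Euclidean norm at most $x:=\sqrt\epsilon/(1-r)$. So $|\det G(t)_T|$ is at most $x^{|T|}$, and it is also at most the permanent of $G(r)_T$. The terms in the expansion of $\phi$ are orthogonal. Decomposing permutations into cycles gives
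$$\mathbb E|\phi(t)-1|^2\le\sum_{T\ne\emptyset}x^{|T|}\operatorname{per}G(r)_T\le\exp\Big(\sum_{j\ge1}\frac{x^j}{j}\operatorname{tr}G(r)^j\Big)-1.$$
This tends to zero because $\operatorname{tr}G(r)^j\le(K+1)(1-r)^{-j}$. By Cauchy's formula, $\phi\to1$ locally uniformly in the unit disc, in probability.

Also, $\mathbb E|(A\xi)_i-1|\le1-(A\mathbf e)_i+\sqrt\epsilon$, and likewise for $A^T$. We can therefore choose outcomes for which $\phi\to1$ locally uniformly, $|S|=(1-\kappa)n+o(n)$, and the row and column sums of $A_S/(1-\kappa)$ differ from 1 by $o(n)$ in total. Scale down first the rows and then the columns whose sums exceed 1, and call the result $A'$.

Conditions (A1) and (A2) are clear. Since $\operatorname{tr}A'^k\le\operatorname{tr}(\Xi A)^k$, (2.2) gives (A3) and the trace bound. Finally, $(1-\kappa)(A'\oplus0)\le\min(A,A'\oplus0)$, so (2.1) gives the distance bound. ∎

### 3.2. Regularizing the determinant.

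Given positive numbers $\nu\to0$, write $\ell(z)=\log(|z|+\nu)$. Let $\mathcal E(z)$ denote any quantity bounded in modulus by $o(n)(1+|\ell(z)|)$, uniformly in $z$.

**LEMMA 3.2.** *Let $A$ be a core of order $N$, and let $Z\subset\mathbb C$ have $n^{O(1)}$ points. There is a core $A'$ of order $N$ with $|A-A'|_1=o(n)$, $\operatorname{tr}A'^k\le\operatorname{tr}A^k+o(1)$ for each fixed $k$, and*
$$\log|\det(zI-A')|\ge N\ell(z)+\mathcal E(z)\qquad(z\in Z).$$

*Proof.* Put $A_1=(1-2\nu)A$, $t_0=1-\sqrt\nu$, and $R=(I-t_0A_1)^{-1}$. Let $\Pi$ be a uniformly random permutation matrix. A principal minor of $\Pi R$ of order at least two has mean zero, since exchanging two of the corresponding rows of $\Pi$ changes its sign. Thus
$$\mathbb E\,\frac{\det(I-t_0(A_1+2\nu\Pi))}{\det(I-t_0A_1)}=1-\frac{2\nu t_0}{N}|R|_1\ge1-2\sqrt\nu.$$
Fix a $\Pi$ for which the ratio is at least $1-2\sqrt\nu$. By (2.2) and nonnegativity, every $Y=A_1+\nu'\Pi$ with $0\le\nu'\le2\nu$ satisfies
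$$\operatorname{tr}Y^k\le\operatorname{tr}A^k+o(1)\,k\,t_0^{-k}\tag{3.1}$$
uniformly in $k$. As a polynomial in $\nu'$, $\det Y$ has degree $N$ and leading coefficient $\pm1$. By Chebyshev's extremal theorem we may choose $\nu'$ with $|\det Y|\ge(\nu/2)^N$.

Let
$$\epsilon=(N^{-1/2}\|A^L\|_F+4L\nu)^{1/L},\qquad\gamma=1/\log(1/\epsilon).$$
Then $\epsilon\to0$, and $\nu\le\epsilon$ for large $n$. Set $A'=\operatorname{diag}(x)Y$, with $x$ as in Lemma 2.1. Since $0\le A'\le Y$, its eigenvalues have mean modulus at most $\epsilon$. By (3.1), every outcome has all the required properties except possibly the determinant bound.

Put $\Phi(z)=N^{-1}\mathbb E\log|\det(zI-A')|$. As a polynomial in $x$, the determinant has both $z^N$ and $\pm\det Y$ among its coefficients. Lemma 2.1(a) gives
$$\Phi(z)\ge\ell(z)-\log3-c_0-\log\log(1/\epsilon).$$
For $|z|<\sqrt\epsilon$, the loss here is $o(|\ell(z)|)$.

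Now let $|z|\ge\sqrt\epsilon$. For any $\zeta\in\mathbb C$, the average of $\log|tz-\zeta|$ over $t\in[1,1+\gamma^2]$ is at least
$$\log|z|-\frac{2|\zeta|}{|z|}\big(c_0+2\log(1/\gamma)\big).$$
This is elementary if $|\zeta|\le|z|/2$, and follows from (2.3) otherwise. Averaging over the eigenvalues $\zeta$ of $A'$ shows that the mean of $\Phi(tz)$ is at least $\log|z|-o(1)=\ell(z)-o(1)$. By Lemma 2.1(b), $|\Phi(tz)-\Phi(z)|\le\omega(\gamma)+\gamma^2$.

Hence $N\Phi(z)\ge N\ell(z)+\mathcal E(z)$ for all $z$. Lemma 2.1(c) and a union bound over $Z$ complete the proof. ∎

### 3.3. Exact assignment.

Let $S_m$ be the matrix of order $m$ with ones on the superdiagonal and zeros elsewhere.

**LEMMA 3.3.** *Fix $\theta\in(0,1)$ and $c,K_1>0$, and let $N+m=n-1$ with $N,m\ge cn$. Let $X$ be real of order $N$, with characteristic polynomial $p$ and distinct eigenvalues $z_j$ satisfying $|z_j|\le\theta$. Let $q$ be a real monic polynomial of degree $n-1$. Suppose that*
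$$|q(z_j)/p'(z_j)|\le e^{-cn}\quad\text{for all }j,\tag{3.2}$$
*and that, for $|z|\ge1$,*
$$\frac{q(z)}{z^mp(z)}=\exp\Big(-\sum_{k\ge1}\frac{\tau_k}{kz^k}\Big),\qquad|\tau_k|\le K_1\theta^k,\qquad\liminf_{n\to\infty}\tau_k\ge0\ \text{ for each }k.\tag{3.3}$$
*Then, for large $n$, $q$ is the characteristic polynomial of a real matrix*
$$T=\big(X\oplus(S_m+\Delta)\big)+E,\qquad\|E\|=O(n^{-4}).$$
*Here $\Delta$ has at most one nonzero entry in each row and column, and its entries lie between $-o(1/n)$ and $O(1/n)$ uniformly.*

*Proof.* Write
$$\frac{q(z)}{p(z)}=w(z)+\sum_j\frac{R_j}{z-z_j},\qquad R_j=\frac{q(z_j)}{p'(z_j)},$$
where $w$ is real and monic of degree $m$.

*Step 1: approximate realization of $w$.* For $k\le k_n:=\lfloor\log^2n\rfloor$, put $m_k=\lfloor m/(4k^3)\rfloor$. Then $\sum_kkm_k\le m$ and $km_k\ge m/(8k^2)$. Define $x_1,\dots,x_{k_n}$ recursively by
$$\sum_{i\mid k}i\,m_i\,x_i^{k/i}=\tau_k.$$
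Fix $\theta_1\in(\theta,1)$. We claim that $|x_k|\le K_2\theta_1^k/n$ for a constant $K_2$ and all large $n$. If this holds for the indices below $k$, the terms with $i<k$ have total modulus at most $K_2^2\theta_1^k/n$. Therefore
$$|x_k|\le\frac{8k^2}{m}\Big(K_1\theta^k+\frac{K_2^2\theta_1^k}{n}\Big),$$
which proves the claim if $K_2$ is large enough. For fixed $k$ we have $km_kx_k=\tau_k+O(1/n)$. Together with the claim and (3.3), this gives $\min_kx_k\ge-o(1/n)$.

Choose pairwise disjoint intervals in $\{1,\dots,m\}$, with $m_k$ of length $k$ for each $k\le k_n$. For an interval $\{i,\dots,i+k-1\}$, put $\Delta_{i+k-1,i}=x_k$. Let all other entries be zero. Then $H=S_m+\Delta$ is block triangular, with characteristic polynomial
$$h(z)=z^m\prod_{k\le k_n}(1-x_kz^{-k})^{m_k}.$$
The first $k_n$ coefficients of $\log(h/z^m)$ agree with those of the exponent in (3.3), and the later ones are $O(\theta_1^k)$. Using (3.2), we obtain
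$$w/h=1+O(n^{-5})\quad\text{on }|z|=1.\tag{3.4}$$

*Step 2: exact realization of $w$.* Put $a^T=-e_1^Tw(H)$ and $H'=H+e_ma^T$. Then $e_1^TH'^j=e_1^TH^j$ for $j<m$, and $e_1^TH'^m=e_1^TH^m+a^T$. So $e_1^Tw(H')=0$. Since $e_1^T$ is a cyclic vector, $H'$ has characteristic polynomial $w$.

Let $h_j$ be the characteristic polynomial of the principal submatrix of $H$ on $\{j+1,\dots,m\}$. The $(1,j)$ entry of $(zI-H)^{-1}$ is $h_j/h$, and the zeros of $h$ lie in the open unit disc. Hence
$$a_j=-\frac1{2\pi\sqrt{-1}}\oint_{|z|=1}\Big(\frac wh-1\Big)h_j\,dz.$$
On the circle, $|h_j|\le\prod_k(1+|x_k|)^{m_k}=O(1)$. Thus (3.4) gives $\|a\|=O(n^{-4})$.

*Step 3: coupling.* Choose unit eigenvectors $\mathbf x_j$ of $X$, real for real eigenvalues and conjugate for conjugate eigenvalues. A uniformly random real unit vector $v_0$ satisfies $|v_0^T\mathbf x_j|<n^{-2}$ with probability $O(n^{-3/2})$. So we can fix $v_0$ with $|v_0^T\mathbf x_j|\ge n^{-2}$ for all $j$. Put
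$$v=n^{-4}v_0,\qquad u=-\sum_j\frac{R_j}{v^T\mathbf x_j}\mathbf x_j,\qquad T=\begin{bmatrix}X&ue_1^T\\e_mv^T&H'\end{bmatrix}.$$
The vector $u$ is real, and it is exponentially small by (3.2). Since $e_1^T(zI-H')^{-1}e_m=1/w(z)$,
$$\det(zI-T)=p(z)\big(w(z)-v^T(zI-X)^{-1}u\big)=q(z).$$
This proves the lemma. ∎

### 3.4. The doubly stochastic completion.

By (1.1), there is $\beta\in(\rho,1)$, depending only on $K$ and $\rho$, such that $1-s_k\le\beta^k$ for all $k$. Fix $b_0\in[1/2,1)$ with $(2-b_0)\sqrt\beta\le b_0^2$, and put $c_1=(1-\sqrt\beta)/2$.

**PROPOSITION 3.4.** *Let $\lambda$ be admissible, and fix $b\in[b_0,1)$ and $\kappa\in(0,1/4]$. Let $A$ be a core of order $n_0=(1-\kappa)n+o(n)$ such that*
$$\limsup_{n\to\infty}\,(\operatorname{tr}A^k-s_k)\le c_1\kappa(1-b)\,k\,b^{2k}\quad\text{for each }k\ge1.\tag{3.5}$$
*Then, for large $n$, there is a positive $B\in\mathcal S(\lambda)$ with $d(A\oplus0,B)\le5\kappa+o(1)$.*

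*Proof.* Set
$$n_1=\lfloor\kappa n/2\rfloor,\qquad N=n_0+n_1,\qquad m=n-1-N,\qquad\eta=\frac{(1-b)\kappa}{2(1-\kappa)}.$$
Our choices give
$$\eta\le\kappa,\qquad b^2\le b-\eta<b<1-\eta,\qquad(1+\eta)\beta\le\sqrt\beta\,b^2.\tag{3.6}$$
We first realize the slightly enlarged numbers $\mu_j=(1+\eta^2)\lambda_j$, $j\ge2$. Put
$$q(z)=\prod_{j\ge2}(z-\mu_j),\qquad\nu=\frac1n+\frac1{n-1}\sum_{j\ge2}|\mu_j|.$$
Then $\nu\to0$, and the arithmetic–geometric mean inequality gives $\log|q(z)|\le(n-1)\ell(z)$.

Let $Z$ be the square grid of mesh $n^{-8}$ in the unit disc. Apply Lemma 3.2 with $Z/(1-\eta)$ and $\nu/(1-\eta)$. This preserves the hypotheses and changes $A$ by $o(n)$ in $|\cdot|_1$. So we may assume that
$$\log|\det(zI-(1-\eta)A)|\ge n_0\ell(z)+\mathcal E(z)\qquad(z\in Z).\tag{3.7}$$

*Step 1: lowering the traces.* We route the mass missing from $(1-\eta)A$ through a long cycle, which delays its return. Let
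$$\mathbf r=\mathbf e-(1-\eta)A\mathbf e,\qquad\mathbf c=\mathbf e-(1-\eta)A^T\mathbf e,\qquad b_n=1-\mathbf e^T\mathbf r/n_1.$$
By (A1), $b_n\to b$. The matrix
$$M=\begin{bmatrix}(1-\eta)A&\mathbf r\mathbf e^T/n_1\\ \mathbf e\mathbf c^T/n_1&b_nP_{n_1}\end{bmatrix}$$
is doubly stochastic. Let $Y=(1-\eta)A\oplus b_nP_{n_1}$. For $|t|<1/(1-\eta)$, a Schur complement gives
$$\frac{\det(I-tM)}{\det(I-tY)}=1-\frac{t^2\,\mathbf c^T(I-t(1-\eta)A)^{-1}\mathbf r}{n_1(1-b_nt)}.$$
We have $0\le\mathbf c^TA^k\mathbf r\le n_0$, and (A1) gives $\mathbf c^TA^k\mathbf r=\eta^2n_0+o(n)$ for fixed $k$. Also, $\eta n_0/n_1\to1-b$. So the ratio converges locally uniformly to $(1-t)\Psi(t)$, where
$$\Psi(t)=\frac{1-(b-\eta)t}{(1-bt)(1-(1-\eta)t)}.$$

Put $X_0=M-J_N$, so that $\det(I-tM)=(1-t)\det(I-tX_0)$. For $0\le\delta\le n^{-4}$, put $X_\delta=X_0+\delta(Y-X_0)$. The matrix $X_0-Y$ has rank at most three and bounded norm. Consequently, uniformly in $\delta$,
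$$\frac{\det(I-tX_\delta)}{\det(I-tY)}=\det\big(I-(1-\delta)t(I-tY)^{-1}(X_0-Y)\big)\longrightarrow\Psi(t)\tag{3.8}$$
locally uniformly in $|t|<1/(1-\eta)$.

*Step 2: choosing $X$.* Remove from $Z$ the points with $\big||z|-b_n\big|<n^{-8}$. At the remaining points,
$$|z^{n_1}-b_n^{n_1}|\ge n^{-8}\max(|z|,b_n)^{n_1}.$$
At each of them, $\det(zI-X_\delta)/\det(zI-Y)$ is a product of three factors $1-(1-\delta)\zeta$, with $\zeta$ independent of $\delta$. Such a factor has modulus at least $1/2$ if $|\zeta|\le1/2$, and at least $|\delta-1+1/\zeta|/2$ otherwise. There are $n^{O(1)}$ factors in all, so some $\delta\in[0,n^{-4}]$ makes every modulus at least $n^{-O(1)}$. With (3.7), this yields
$$\log|\det(zI-X_\delta)|\ge N\ell(z)+\mathcal E(z)\qquad(z\in Z).\tag{3.9}$$

Apply Lemma 2.2 to $X_\delta$ with $\epsilon=n^{-5}$. Call the result $X$, with characteristic polynomial $p$. Its eigenvalues $z_j$ are within $n^{-4}$ of the eigenvalues $y_j$ of $X_\delta$, and $\|X-X_0\|=O(n^{-4})$.

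*Step 3: verifying (3.3).* The function $\Psi$ has no zeros in $|t|<1/(1-\eta)$. By (3.8) and (A3), $\log\det(I-tX_\delta)$ is holomorphic and bounded on each smaller disc for large $n$. Passing to $X$ changes it there by $O(n^{-3})$. With $\theta=1-\eta/2$, we conclude that $|z_j|\le\theta$, that $|\operatorname{tr}X^k|=O(\theta^k)$ uniformly in $n$, and that for fixed $k$
$$\operatorname{tr}X^k=(1-\eta)^k(\operatorname{tr}A^k-1)+(b-\eta)^k-b^k+o(1).$$
The numbers in (3.3) are $\tau_k=(1+\eta^2)^k(s_k-1)-\operatorname{tr}X^k$. They are $O(\theta^k)$ by (1.1) and (3.6). For fixed $k$,
$$\tau_k=\big[b^k-(b-\eta)^k\big]-(1-\eta)^k(\operatorname{tr}A^k-s_k)-\big[(1+\eta^2)^k-(1-\eta)^k\big](1-s_k)+o(1).$$
The first term is at least $\eta kb^{2k}$. By (3.5), the first subtracted term is at most $(1-\sqrt\beta)\eta kb^{2k}+o(1)$. The second subtracted term is at most $\eta k(1+\eta)^k\beta^k\le\sqrt\beta\,\eta kb^{2k}$. Hence $\liminf_n\tau_k\ge0$.

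*Step 4: verifying (3.2).* Given $j$, choose $z\in Z$ with $|z-y_j|\le n^{-7}$. Lemma 2.2 gives $|z-y_k|\le(1+n^{-2})|z_j-z_k|$ for $k\ne j$. Thus $|p'(z_j)|\ge|\det(zI-X_\delta)|/2$. Since $\nu\ge1/n$, we also have $\ell(z_j)\le\ell(z)+2n^{-3}$. By (3.9),
$$\log|q(z_j)/p'(z_j)|\le m\ell(z)+\mathcal E(z).$$
Here $m\sim\kappa n/2$ and $\ell(z)\le\log\theta+o(1)$, which proves (3.2). Let $T$ and $\Delta$ be given by Lemma 3.3.

*Step 5: restoring nonnegativity.* Let $\mathbf y\in\mathbb R^n$ have its first $N$ entries equal to $1/\sqrt{nN}$ and its last $m+1$ entries equal to $1/(n+\sqrt{nN})$. Put $f_j=e_{N+j}-\mathbf y$ for $1\le j\le m+1$. Direct computation shows that the $f_j$ are orthonormal, that they are orthogonal to $\mathbf e$, and that
$$J_n+\sum_{j=1}^{m}f_jf_{j+1}^T+f_{m+1}f_1^T=J_N\oplus P_{m+1}.$$
Define an isometry $U$ from $\mathbb R^N\oplus\mathbb R^m$ onto $\mathbf e^\perp\subset\mathbb R^n$ by
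$$U(x\oplus x')=\big((I-J_N)x\oplus0\big)+\frac{\mathbf e^Tx}{\sqrt N}f_{m+1}+\sum_{j=1}^mx'_jf_j.$$
Then $B'=J_n+UTU^T$ has unit row and column sums and spectrum $(1,\mu_2,\dots,\mu_n)$. Entrywise,
$$B'=(M\oplus P_{m+1})-f_mf_{m+1}^T-f_{m+1}f_1^T+\sum_{i,j}\Delta_{ij}f_if_j^T+O(n^{-4}).$$
Each subtracted product removes one entry 1 from $P_{m+1}$, adds nonnegative terms, and subtracts $\mathbf y\mathbf y^T=O(n^{-2})$. The last sum equals $(0\oplus\Delta\oplus0)+O(n^{-2})$, because the row and column sums of $\Delta$ are $O(1/n)$. Therefore $B'\ge(M\oplus0)-o(1)J_n$.

For large $n$, the matrix
$$B=\frac{B'+\eta^2J_n}{1+\eta^2}$$
is thus positive, belongs to $\mathcal S(\lambda)$, and satisfies $B\ge(1-2\eta)(A\oplus0)$. By (2.1), $d(A\oplus0,B)\le\kappa+4\eta+o(1)\le5\kappa+o(1)$. ∎

## 4. Distance to the solution set.

In this section, we prove the results for matrices with small entries. The first lemma shows that solutions exist, and it is used again in section 5.

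**LEMMA 4.1.** *Let $\lambda$ be admissible, and fix $L$ and $\kappa\in(0,1/4]$. Let $A_0$ be a substochastic matrix of order $(1-\kappa)n+o(n)$ that is a direct sum of nilpotent blocks of order at most $L$. Then, for large $n$, there are $F\ge0$ and a positive $B\in\mathcal S(\lambda)$ such that*
$$|F|_1\le n-|A_0|_1,\qquad\|F\|_F^2\le\sqrt n,\qquad d\big((A_0+F)\oplus0,B\big)\le5\kappa+o(1).$$
*In particular, $\mathcal S(\lambda)\ne\emptyset$ for large $n$.*

*Proof.* Let $\mathbf r=\mathbf e-A_0\mathbf e$ and $\mathbf c=\mathbf e-A_0^T\mathbf e$. These vectors have the same sum on each block, which we call its deficit. Collect consecutive blocks into groups with total deficit in $[\sqrt n,\sqrt n+L]$, leaving a remainder with deficit below $\sqrt n$. For $i$ in one group and $j$ in the next, put $F_{ij}=\mathbf r_i\mathbf c_j/(\sqrt n+L)$. Let all other entries of $F$ be zero.

Then $A=A_0+F$ is substochastic and nilpotent, and $|A|_1$ falls short of its order by $O(L\sqrt n)$. The entries of $F$ are at most $n^{-1/2}$, so $\|F\|_F^2\le\sqrt n$. Since $A_0^L=0$, (2.1) gives $\|A^L\|_F\le Ln^{1/4}$. Thus $A$ is a core whose powers have zero trace, and Proposition 3.4 applies with $b=b_0$. For the last assertion, take $A_0=0$. ∎

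**THEOREM 4.2.** *Let $\lambda$ be admissible, and let $C$ be doubly stochastic with $\|C\|_F^2=o(n)$. The following are equivalent.*

(i) *$\operatorname{dist}(C,\lambda)\to0$.*

(ii) *There are matrices $0\le A\le C$ with $d(A,C)\to0$ and $\operatorname{tr}A^k\le s_k$ for all $k\ge1$.*

*Proof.* If $B\in\mathcal S(\lambda)$, then $A=\min(B,C)$ satisfies $\operatorname{tr}A^k\le s_k$ and $d(A,C)=d(B,C)/2$. So (i) implies (ii).

Conversely, assume (ii) and fix $\kappa\in(0,1/4]$. Apply Lemma 3.1 to $A$, and then Proposition 3.4 with $b=b_0$. We obtain $\operatorname{dist}(C,\lambda)\le8\kappa+o(1)$, and $\kappa$ is arbitrary. ∎

The last condition in (1.1) costs no generality here. If $d(B,C)\to0$, then $\|B\|_F^2=o(n)$ by (2.1), so the eigenvalues of $B$ have mean modulus $o(1)$.

**LEMMA 4.3.** *There are $g_0>0$ and $\rho_1\in(\rho,1)$, depending only on $K$ and $\rho$, with the following property. Let $C$ be doubly stochastic of any order $n$, with entries at most $K/n$. If $\operatorname{tr}C^k\le1+K\rho^k+g_0k$ for all $k\ge2$, then*
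$$|\operatorname{tr}C^k-1|\le K\rho_1^{k-2}\qquad(k\ge2).$$

*Proof.* List the eigenvalues of $C$ as $1,\zeta_1,\zeta_2,\dots$ by decreasing modulus, followed by zeros. Since $\sum_j|\zeta_j|^2\le\|C\|_F^2\le K$, it suffices to show that $|\zeta_1|\le\rho_1$.

If no constants work, there is a sequence of examples with $g_0\to0$ and $|\zeta_1|\to1$. Pass to a subsequence on which every $\zeta_j$ converges. Because $|\zeta_j|^2\le K/j$, the limits satisfy $\sum_j\zeta_j^k\le K\rho^k$ for $k\ge3$. Finitely many limits, and at least one, have modulus 1. The contribution of the others tends to zero as $k\to\infty$. By Dirichlet's approximation theorem, there are arbitrarily large $k$ for which the $k$th powers of all the unimodular limits are close to 1. This is a contradiction. ∎

We can now estimate the optimal distance by an explicit quantity.

**THEOREM 4.4.** *Let $\lambda$ satisfy (1.1), and let $C$ be doubly stochastic with entries at most $K/n$. Put*
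$$g=\sup_{k\ge2}\frac{(\operatorname{tr}C^k-s_k)_+}{k}.$$
*There is a constant $c$, depending only on $K$ and $\rho$, such that*
$$\frac{2g}{K}\le\operatorname{dist}(C,\lambda)\le c\,g\log\Big(2+\frac1g\Big)+o(1),$$
*where the product is read as 0 when $g=0$.*

*Proof.* Let $B\in\mathcal S(\lambda)$ and $A=\min(B,C)$. All positive powers of $C$ have entries at most $K/n$. For $k\ge2$, telescoping gives
$$\operatorname{tr}C^k-s_k\le\operatorname{tr}(C^k-A^k)\le k\operatorname{tr}\big((C-A)C^{k-1}\big)\le\frac{kK}{2}\,d(C,B).$$
This proves the lower bound.

For the upper bound, note that $g\le K/2$. Passing to a subsequence, we may assume that $g\to g_\infty$. Let $g_0$ be as in Lemma 4.3; below we decrease it in terms of $K$ and $\rho$ only. If $g_\infty\ge g_0$, Lemma 4.1 gives $\operatorname{dist}(C,\lambda)\le2$, which suffices.

Otherwise fix $g'\in(g_\infty,g_0)$, and let $A$ be $C$ with its diagonal deleted. Then $d(A,C)\to0$ and $\operatorname{tr}A=0$. By Lemma 4.3, for large $n$ and all $k\ge1$,
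$$\operatorname{tr}A^k-s_k\le\min(g'k,K_3\rho_1^k),\qquad K_3=2K/\rho_1^2.$$
Put $\Lambda=\log(1/g')$ and $b=1-1/\Lambda$. For small $g_0$ we have $b\ge b_0$ and $b^2\ge\rho_1$. Define $\vartheta\in(0,1]$ by $\rho_1^\vartheta=b^2$. Then $\vartheta\Lambda\le4/\log(1/\rho_1)$, so
$$\min(g'k,K_3\rho_1^k)\le(g'k)^{1-\vartheta}(K_3\rho_1^k)^\vartheta\le K_4\,g'\,k\,b^{2k},$$
with $K_4$ depending only on $K$ and $\rho$.

Take $\kappa=K_4g'\Lambda/c_1$, which is at most $1/4$ for small $g_0$. Lemma 3.1 turns $A$ into a core satisfying (3.5). Proposition 3.4 then gives
$$\operatorname{dist}(C,\lambda)\le\frac{8K_4}{c_1}\,g'\log(1/g')+o(1).$$
Letting $g'$ decrease to $g_\infty$ completes the proof. ∎

## 5. Optimal approximation of sparse matrices.

In this section, we determine the leading term of the optimal value for a class of sparse matrices. Adapting the terminology of [5], call $C$ *hyperfinite* if for each $\epsilon>0$ there is an $L$ with the following property. For large $n$, the states can be partitioned into classes of size at most $L$ so that the entries joining different classes have sum at most $\epsilon n$. Examples are matrices of bounded bandwidth, permutation matrices, and nearest-neighbor chains on lattice tori of fixed dimension.

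For $p=1,2$, let
$$\operatorname{fas}_p(C)=\min_\pi\sum_{\pi(i)\ge\pi(j)}C_{ij}^p,$$
where $\pi$ runs over all orderings of the states. This is the least weight of a set of arcs meeting every directed cycle, when the arc $(i,j)$ has weight $C_{ij}^p$.

**THEOREM 5.1.** *Let $\lambda$ be admissible, and let $C$ be doubly stochastic and hyperfinite. Then*
$$\min_{B\in\mathcal S(\lambda)}|C-B|_1=2\operatorname{fas}_1(C)+o(n),\qquad\min_{B\in\mathcal S(\lambda)}\|C-B\|_F^2=\operatorname{fas}_2(C)+o(n).$$

*Proof.* Fix $\epsilon\in(0,1/4]$ and a corresponding partition. Let $B\in\mathcal S(\lambda)$. Call a class bad if it contains a directed cycle, possibly a loop, on which all entries of $B$ are at least $\epsilon/L$. Each bad class contributes at least $(\epsilon/L)^L$ to
$$\sum_{k\le L}\operatorname{tr}B^k\le L(K+1).$$
So there are $O(1)$ bad classes.

Every other class can be ordered so that its entries of $B$ on and below the diagonal are less than $\epsilon/L$. These entries have total sum at most $\epsilon n$. Concatenate the orderings, ordering the bad classes arbitrarily. Discarding the bad classes and the entries between classes, we find
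$$\tfrac12|C-B|_1=\sum_{i,j}(C_{ij}-B_{ij})_+\ge\operatorname{fas}_1(C)-2\epsilon n-O(1).$$
In the same way, $(C_{ij}-B_{ij})^2\ge C_{ij}^2-2B_{ij}$ gives $\|C-B\|_F^2\ge\operatorname{fas}_2(C)-3\epsilon n-O(1)$.

For the upper bounds, take an ordering that attains $\operatorname{fas}_p(C)$. Delete the entries on and below the diagonal and the entries between classes. Then discard whole classes containing $\epsilon n+O(1)$ states in total. After renumbering, the remaining matrix $A_0$ satisfies the hypotheses of Lemma 4.1 with $\kappa=\epsilon$, and
$$\sum_{i,j}\big(C-(A_0\oplus0)\big)_{ij}^p\le\operatorname{fas}_p(C)+2\epsilon n+O(1).$$
Take $F$ and $B$ from that lemma. For $p=1$, we have $|F|_1\le|C-(A_0\oplus0)|_1$, and so
$$|C-B|_1\le2\operatorname{fas}_1(C)+9\epsilon n+o(n).$$
For $p=2$, (2.1) gives
$$\|C-B\|_F\le\big(\operatorname{fas}_2(C)+2\epsilon n\big)^{1/2}+\sqrt{5\epsilon n}+o(\sqrt n).$$
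Since $\operatorname{fas}_2(C)\le n$ and $\epsilon$ is arbitrary, both formulas follow. ∎

## 6. Examples.

*Example 6.1.* Let $C=J_n$ and $\lambda=(1,a,0,\dots,0)$, with $a\in(-1,1)$ fixed. If $a\ge0$, then $g=0$, so a vanishing change of $J_n$ produces the eigenvalue $a$. If $a<0$, then $g=|a|^3/3$, and the distance stays bounded away from zero. For a symmetric hyperfinite $C$, by contrast, Theorem 5.1 gives $\operatorname{dist}(C,\lambda)=1+n^{-1}\operatorname{tr}C+o(1)$ for every admissible list.

*Example 6.2.* The logarithm in Theorem 4.4 is necessary. Let $B$ be doubly stochastic, and put $\delta=d(J_n,B)$ and $A=\min(B,J_n)$. For $k\ge2$, the matrix $W=AB^{k-2}$ satisfies $0\le W\le J_n$ and $|W|_1=n(1-\delta/2)$. Therefore
$$\operatorname{tr}B^k\ge\operatorname{tr}(AW)=\operatorname{tr}(J_nW)-\operatorname{tr}\big((J_n-A)W\big)\ge1-\delta.$$
Now fix $k\ge2$, and let $\lambda$ consist of 1, the roots of $z^k+2^{-k}/k$, and zeros. These lists satisfy (1.1) with $K=2$ and $\rho=1/2$, whatever $k$ is. For $C=J_n$ we have $s_k=1-2^{-k}$ and $g=2^{-k}/k$. Hence
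$$\operatorname{dist}(J_n,\lambda)\ge2^{-k}\ge\tfrac12\,g\log_2(1/g).$$

*Example 6.3.* The test spectra in [15] come from convex combinations of $n$ random permutation matrices. Let $C=\sum_{j=1}^na_j\Pi_j$, with independent uniform permutation matrices $\Pi_j$ and weights $0\le a_j=O(1/n)$ summing to 1. Put $X=C-J_n$.

Then $\mathbb E\|X\|_F^2=(n-1)\sum_ja_j^2=O(1)$, and $\|X\|\to0$ in probability by the matrix Bernstein inequality [13]. Elementary moment computations show that $\operatorname{tr}X$ and $\operatorname{tr}X^2$ tend to zero in probability. Since $|\operatorname{tr}X^k|\le\|X\|_F^2\|X\|^{k-2}$ for $k\ge2$, it follows that $\sup_k2^k|\operatorname{tr}C^k-1|\to0$ in probability.

Let $\lambda$ be the spectrum of an independent matrix of the same kind. Every subsequence has a further subsequence along which, almost surely, $\lambda$ is eventually admissible and Theorem 4.2 applies with $A=(1-o(1))C$. Thus $\operatorname{dist}(C,\lambda)\to0$ in probability. So a test problem of this kind has an exact solution near almost every other test matrix, which is consistent with the variety of solutions reported in [15].

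## 7. Concluding remarks.

For admissible spectra of large order, we have estimated the optimal approximation error to within a logarithmic factor, up to $o(1)$, when $C$ has entries $O(1/n)$. We have characterized when it vanishes if $\|C\|_F^2=o(n)$, and found its leading term for hyperfinite $C$.

The results are asymptotic, and we give no rate for the $o(1)$ terms. They do not cover sparse matrices that fail to be hyperfinite, such as expanders of bounded degree. For dense matrices they concern the distance $d$, and do not determine the Frobenius distance at its natural scale $O(1)$. These cases, and optimal approximation with exactly prescribed entries, remain open.
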